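# A short proof that deterministic pure context-free languages are inferable from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koshiba, Mäkinen and Takada's main theorem on pure context-free grammars says that the languages of deterministic grammars, with one axiom and no erasing productions, are identifiable in the limit from positive data. We give a short proof that uses no theorem of learning theory. An induction on finite sets yields a sample that forces every consistent grammar to generate the whole target, and the inference algorithm then only has to count short words. The proof applies to every effectively listed family of non-erasing, single-axiom pure context-free grammars with a fixed alphabet and a bounded number of productions.

*Keywords:* identification in the limit, positive data, deterministic pure grammars, characteristic samples.

## 1 Introduction

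A pure grammar has no nonterminals, so every word that it derives belongs to its language. The pure context-free languages cannot be identified in the limit from positive data, but the monogenic ones can [14]. Koshiba, Mäkinen and Takada [8, Thm. 9] extended the positive result to deterministic grammars, which have at most one production for each letter. As in their paper, all pure grammars here have a single axiom and no erasing productions.

The argument in [8] goes through finite elasticity. Its decisive step, that a certain infinite sequence of grammars with boundedly many productions cannot exist, is asserted without proof. A complete proof is available from the earlier work of Shinohara [12,13], which is the closest to ours and covers context-sensitive grammars with a bounded number of productions. That route has three stages. Shinohara rules out infinite elasticity by induction on the number of rules, with a case analysis of infinite sequences of systems and their reduced subsystems. Wright's theorem [15,10] turns finite elasticity into an effective enumeration of tell-tale sets. Angluin's theorem [2] turns that enumeration into an algorithm. Related work obtains finite elasticity from König's lemma or Ramsey's theorem [1,6], or gives algorithms with ordinal bounds on their mind changes [5].

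We replace the three stages by two short arguments, Theorems 1 and 2. We keep Shinohara's idea of induction on the number of rules, but use it to build a finite sample directly. The induction step is the deletion of one production that is too long to matter. No elasticity sequences, reduced systems, trees or enumerations of tell-tales are needed, and the algorithm fits in one sentence.

Two further ideas are borrowed. The samples are characteristic samples in the sense of Angluin [3], and such samples are known to suffice for inference (Kobayashi [7]; see also [9]). The device of comparing candidate languages on words of bounded length is used by Kanazawa [6], following Kapur. Our contribution is the simpler proof, not the statements of Theorems 1 and 2.

## 2 Preliminaries

We use the notation of [8]. Fix a finite alphabet $\Sigma$. We write $lg(w)$ for the length of a word $w$, and $\lambda$ for the empty word.

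A *pure (context-free) grammar* $G=(\Sigma,P,s)$ consists of an *axiom* $s\in\Sigma^*$ and a finite set $P$ of *productions* $a\to\beta$, where $a\in\Sigma$ and $\beta\in\Sigma^+$. A derivation step replaces one occurrence of $a$ by $\beta$. The language $L(G)$ is the set of words derivable from $s$ in zero or more steps. We say that $G$ *covers* a set $X$ if $X\subseteq L(G)$.

A grammar is *deterministic* if no two of its productions have the same left hand side. It then has at most $|\Sigma|$ productions. The languages of deterministic pure grammars form the class $\mathcal D$.

No derivation step shortens a word. Hence:

$(\ast)$ *In a derivation of $w$, the axiom and the right hand side of every production used have length at most $lg(w)$.*

For the same reason, $w\in L(G)$ can be decided by a search among the finitely many words of length at most $lg(w)$.

A *positive presentation* of $L$ is a sequence $w_1,w_2,\ldots$ whose set of terms is $L$. We put $S_n=\{w_1,\ldots,w_n\}$. An inference algorithm outputs a grammar after reading each $w_n$. A class is *inferable from positive data* [4] if there is an algorithm whose outputs, on every positive presentation of every $L$ in the class, are eventually equal to one fixed grammar generating $L$.

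## 3 A finiteness result

In the following theorem $L$ need not be generated by any grammar, and $T_r$ will never have to be computed.

**Theorem 1** *Let $L\subseteq\Sigma^*$ be nonempty. For each $r\ge0$ there is a finite nonempty set $T_r\subseteq L$ such that every pure grammar over $\Sigma$ that has fewer than $r$ productions and covers $T_r$ also covers $L$.*

**Proof.** For $r=0$ the condition is vacuous, so let $T_0$ consist of any one word of $L$.

Given $T_r$, let $m$ be the greatest length of its words. Call a grammar *short* if its axiom and all its right hand sides have length at most $m$. There are finitely many short grammars. For each of them that misses a word of $L$, add one such word to $T_r$. Call the result $T_{r+1}$.

Let $H$ have fewer than $r+1$ productions and cover $T_{r+1}$. If $H$ is short, it covers $L$ by construction. Otherwise, since its axiom has length at most $m$ by $(\ast)$, it has a production whose right hand side is longer than $m$. Delete that production. The remaining grammar has fewer than $r$ productions, and by $(\ast)$ it still covers $T_r$. Hence it covers $L$, and so does $H$. ∎

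## 4 Inferring deterministic pure languages

Once all grammars that cover the sample also cover the target, a correct grammar is one that generates as little as possible.

**Theorem 2** ([8, Thm. 9]) *$\mathcal D$ is inferable from positive data.*

**Proof.** List the deterministic pure grammars over $\Sigma$ effectively as $G_1,G_2,\ldots$. The *candidates* at step $n$ are those among $G_1,\ldots,G_n$ that cover $S_n$. The algorithm is as follows.

> Output the candidate that generates the fewest words of length at most $n$, taking the earliest in case of a tie, and $G_1$ if there is no candidate.

This is effective because membership is decidable. Let $L\in\mathcal D$ be the language presented, and let $G_j$ be the first grammar in the list with $L(G_j)=L$. For all sufficiently large $n$ the following hold.

(i) $G_j$ is a candidate, because $n\ge j$.

(ii) Every candidate covers $L$, because $S_n$ contains the set $T_{|\Sigma|+1}$ of Theorem 1.

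(iii) Every $G_i$ with $i<j$ that covers $L$ generates a word outside $L$ of length at most $n$, because $L(G_i)\ne L$ and there are finitely many such $i$.

By (ii), every candidate generates at least as many words of length at most $n$ as $G_j$ does. By (ii) and (iii), every candidate before $G_j$ generates strictly more. So the output is $G_j$. ∎

This completes the proof of the main theorem. The rest of the paper records consequences of the same argument.

**Remark 3** *Theorem 1 also gives the finite elasticity of $\mathcal D$ claimed in [8]. This means that there are no words $w_0,w_1,\ldots$ and languages $L_1,L_2,\ldots\in\mathcal D$ with $\{w_0,\ldots,w_{n-1}\}\subseteq L_n$ and $w_n\notin L_n$ for all $n\ge1$. Indeed, take $L=\{w_0,w_1,\ldots\}$. For large $n$ we would have $T_{|\Sigma|+1}\subseteq L_n$, and hence $w_n\in L_n$.*

**Remark 4** *The alphabet need not be known in advance. Removing the productions that are never applicable shows that the target $L$ has a deterministic grammar over the letters that occur in $L$. At each step, run the algorithm over the letters seen so far. After finitely many steps these are exactly the letters of $L$.*

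## 5 k-uniform pure grammars

A pure grammar is *$k$-uniform*, $k\ge2$, if all its right hand sides have length $k$. The results of [8] on these grammars need no separate treatment, since we used determinism only to bound the number of productions.

**Theorem 5** *Let $G_1,G_2,\ldots$ be an effective list of pure grammars over $\Sigma$, each with at most $r$ productions, where $r$ is fixed. Then $\{L(G_i)\mid i\ge1\}$ is inferable from positive data.*

**Proof.** Repeat the proof of Theorem 2 with $T_{r+1}$ in place of $T_{|\Sigma|+1}$. ∎

For fixed $k$, only finitely many productions over $\Sigma$ have a right hand side of length at most $k$. Thus Theorem 5 covers the $k$-uniform languages, finite unions of these classes, and the languages of grammars with right hand sides of length at most $k$. These are Theorems 5–7 of [8]. In the last of them $k$ must be read as fixed, since every pure grammar satisfies some such bound.

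We finally consider running time. Let $\mathcal D(k)$ be the class of languages of deterministic $k$-uniform grammars. Let $\mathcal D_d$ be the class of languages of deterministic grammars that are $k$-uniform for some $k$ and have an axiom of length at most $d$. Theorem 10 of [8] concerns polynomial time inference of $\mathcal D_d$. As in [14], we measure the time needed to update a conjecture against the size of the data, here $N=\sum_{i\le n}(lg(w_i)+1)$.

**Theorem 6** *For fixed $\Sigma$, each of $\mathcal D$, $\mathcal D(k)$ and $\mathcal D_d$ is inferable from positive data with update time polynomial in $N$.*

**Proof.** Let $\mathcal G$ be the family of grammars defining the class. Order it by length of description, and lexicographically within each length. Say that a grammar is *built from* $X$ if its axiom and right hand sides are factors (contiguous subwords) of words in $X$.

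Make two changes to the algorithm of Theorem 2. The candidates are now the grammars of $\mathcal G$ that are built from $S_n$ and cover $S_n$. The words counted are now those of length at most $\log_2 n$.

The words of $S_n$ have at most $N^2$ factors, so at most $(N^2+1)^{|\Sigma|+1}$ deterministic grammars are built from $S_n$. Each is tested on the $n$ examples and on at most $(|\Sigma|+1)^{\log_2 n}$ further words, which is polynomially many. Each test takes polynomial time by context-free parsing. (For an equivalent context-free grammar, replace each letter $a$ in the axiom and the productions by a nonterminal $X_a$, add the productions $X_a\to a$, and add a start production for the axiom.)

The target $L$ is generated by a grammar of $\mathcal G$ built from $L$: take any grammar of $\mathcal G$ for $L$ and remove the productions that are never applicable. Let $G$ be the first grammar of $\mathcal G$ that generates $L$ and is built from $L$. For large $n$, $G$ is a candidate, and every candidate covers $L$ by Theorem 1. A candidate preceding $G$ is also built from $L$, so it then generates a proper superset of $L$. As $G$ has finitely many predecessors, for large $n$ every such candidate generates a word outside $L$ of length at most $\log_2 n$. From then on the output is $G$. ∎

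It is asked in [8] whether $\mathcal D(k)$ is inferable in polynomial time. Theorem 6 answers this only for update time, which is a weak criterion because an algorithm can postpone work [11]. We claim no polynomial bound on the number of examples or mind changes.

## 6 Concluding remarks

The inferability of deterministic pure languages rests on two facts: there are finitely many short grammars, and a long production cannot help to derive a short word.

The second fact needs the assumption of [8] that no production erases, and so does the theorem itself. The axiom $b$ with the production $b\to ba$ generates $ba^*$. If erasing were allowed, the axiom $ba^n$ with the production $a\to\lambda$ would generate $\{ba^i\mid 0\le i\le n\}$. Every finite subset of $ba^*$ lies in one of these proper sublanguages. This violates Angluin's necessary condition [2], by which each language $L$ of an inferable class has a finite subset that lies in no member of the class properly contained in $L$.
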